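# Does Dense Retrieval Have to Choose Between Shared and Dual Projections? The Exact Value of a Common Embedding Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Queries and documents are embedded in one space. A dual fit of the scoring operator ignores this fact, and a shared fit exploits it only by forcing symmetry. We determine what the fact is worth. For $n$ Gaussian training pairs in dimension $p$, with $n/p$ converging and a signal of any fixed rank, we find the smallest limiting operator risk among all methods that do not depend on the choice of embedding basis. It is given by a matrix fixed point. A shared projection followed by a small asymmetric core (SPAC) attains it to any accuracy, in time polynomial in $p$, without knowing the signal and without held-out data. For whitened views we also obtain the best risks of shared and dual fitting. Shared fitting is optimal exactly when the recoverable part of the operator is positive semidefinite, and dual fitting exactly when that part squares to zero. In the planar-rotation example, the optimal risk is independent of the angle and equals the best dual risk with twice as many pairs.

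## 1 Introduction

A retrieval head scores frozen embeddings $x,y\in\mathbb R^p$ with a low-rank bilinear form. Sun, Yuan, Huang and Han (2026) compare two ways to fit it. One takes the nearest positive-semidefinite (PSD) low-rank matrix to the empirical relevance moment (*shared*). The other takes the nearest low-rank matrix (*dual*). In a local model with additive Gaussian noise and fixed $p$, they find the boundary between the two fits and a rule for choosing one.

The two fits also have different symmetries. The dual fit performs equally well after an arbitrary rotation of all documents, so it makes no use of the common space. The shared fit uses that space but accepts a bias. We ask *how well the operator can be estimated if the common space is used without imposing symmetry*. We model the training pairs themselves, with $n$ proportional to $p$. This matches the retrieval experiments of Sun et al., where $p=768$ and $32\le n\le2048$.

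We make four contributions. (i) We identify the recoverable part of the operator and the sample size at which it appears. (ii) We derive the exact optimal risk. (iii) We show that every bounded solution of two estimating equations is asymptotically calibrated, and use this to attain the optimal risk adaptively. (iv) We characterize the operators for which shared or dual fitting is optimal.

**Related Work.** Spiked matrices have a detection threshold (Baik et al., 2005), as does sample canonical correlation analysis (Bao et al., 2019). Optimal shrinkage is known when the symmetry group is large enough to diagonalize the signal (Gavish and Donoho, 2017; Donoho et al., 2018). A common rotation of both views does not diagonalize a nonsymmetric operator.

The closest recent results are those of Du et al. (2026) and Yang et al. (2026). They give spectral methods with sharp weak-recovery thresholds for particular two-view and multi-view models. Reeves (2020) and Chen et al. (2022) compute the limiting mutual information of finite-rank signals in additive noise. That framework includes latent-factor models, but whitened views have an indefinite covariance spike and are not of that form. Rossetti and Reeves (2023) analyze message passing in the additive setting, with known parameters and a supplied initialization, and obtain an operator-norm threshold of the type found below.

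To our knowledge, the optimal risk for general paired samples under a common rotation has not been determined or attained adaptively. Borrowed techniques are credited where they are used.

## 2 Operator geometry and recoverable directions

For a matrix $A$, write $\bar A=\operatorname{diag}(A,A)$. For a $2\times2$ block matrix, let $\tau(\cdot)$ be the sum of its two diagonal blocks. Inner products are Frobenius, and $\|\cdot\|$ is the operator norm.

We observe $n$ independent centered Gaussian query–document pairs $(x_i,y_i)\in\mathbb R^{2p}$ with covariance
$$
\Sigma=I+\bar US\bar U^\top,\qquad
S=\begin{pmatrix}S_{11}&S_{12}\\S_{21}&S_{22}\end{pmatrix}=S^\top,\qquad I+S\succ0 .
$$
The matrix $U\in\mathbb R^{p\times m}$ has orthonormal columns. We fix $m$ and the *core* $S$, and let $n/p\to\alpha\in(0,\infty)$. With $M=S_{12}$, the target is the relevance moment
$$
C=\mathbb E[xy^\top]=UMU^\top ,
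$$
and the risk of an estimator is $\mathbb E\|\widehat C-C\|_F^2$.

*Whitened views* are the case $S_{11}=S_{22}=0$, $\|M\|<1$. Every rank-$r$ operator of norm below one arises this way with $m\le2r$. Latent two-view models with isotropic noise are the case $S\succeq0$.

For symmetric $m\times m$ matrices $0\preceq P\prec I$, define
$$
\phi(P)=\operatorname{tr}(\bar PS)-\log\det(I+\bar PS),\qquad
\psi(P)=\alpha\phi(P)+\operatorname{tr}P+\log\det(I-P).
$$
The gradient of $\phi$ is $F(P)=\tau\big(S(I+\bar PS)^{-1}\bar PS\big)$.

**Theorem 1 (Recoverable directions).** *The function $\psi$ has a unique maximizer $Q$. It is the largest solution of*
$$
P(I-P)^{-1}=\alpha F(P),\tag{1}
$$
*and it is the limit of the iteration $P\mapsto I-(I+\alpha F(P))^{-1}$ started at $I$. Its range is invariant under every block $S_{ab}$. Moreover,*
$$
Q\ne0\quad\Longleftrightarrow\quad\alpha\,\Big\|\sum_{a,b}S_{ab}\otimes S_{ab}\Big\|>1 .
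$$

The proof is in Appendix A.

**Retrieval interpretation.** The eigenvalues of $Q$ will be the squared cosines between the true subspace and the optimally estimated one. We call the restriction $M_+$ of $M$ to the range of $Q$ the *recoverable part*. For whitened views, it is nonzero exactly when
$$
\alpha\,\|M\otimes M+M^\top\otimes M^\top\|>1 .
$$
If $M$ and $M^\top$ have no common nontrivial invariant subspace, then $Q\succ0$ above this threshold. All directions then become partly recoverable at once, however small their singular values.

## 3 The optimal risk

Call an estimator *equivariant* if replacing each $(x_i,y_i)$ by $(Ox_i,Oy_i)$, with $O$ orthogonal, replaces $\widehat C$ by $O\widehat CO^\top$. Both fits of Sun et al. have this property, as does any basis-independent rule for selecting or mixing them. Put
$$
N=Q^{1/2}MQ^{1/2},\qquad R_\star=\|M\|_F^2-\|N\|_F^2 .
$$

**Theorem 2 (Optimal risk).** *Let $U$ be uniformly distributed. The minimum risk over all estimators, including those that know $S$, converges to $R_\star$. Consequently, for any deterministic sequence of frames $U$, every equivariant estimator has risk at least $R_\star-o(1)$.*

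Appendix D proves this using the estimator constructed next.

### 3.1 Calibration from training data

We fit the covariance by $I+\bar XT\bar X^\top$, with $X\in\mathbb R^{p\times k}$ and a symmetric $2k\times2k$ matrix $T$. The fitted operator
$$
\widehat C=XT_{12}X^\top
$$
applies one shared projection $X^\top$ and then an asymmetric core. Write
$$
P=X^\top X,\quad G=I-P,\quad B=T(I+T)^{-1},\quad \Delta=T(I+\bar PT)^{-1},\quad R=(I+\bar PT)^{-1}\bar P .
$$
Let $\widehat\Sigma$ be the sample second-moment matrix of the pairs, and define
$$
\mathcal L(X,T)=\alpha\langle\widehat\Sigma,\bar XB\bar X^\top\rangle-\alpha\log\det(I+\bar PT)+\log\det G .
$$
This has the form of a free energy of Thouless, Anderson and Palmer (1977). Such functionals were used for estimation by Fan et al. (2021). Here the model parameter $T$ is fitted as well. The stationarity equations are
$$
\alpha\,\tau(\widehat\Sigma\bar XB)=X\big(G^{-1}+\alpha\tau(\Delta)\big),\tag{2}
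$$
$$
\bar X^\top\widehat\Sigma\bar X=(I+T)R(I+T).\tag{3}
$$
Fix bounds $k_0$ and $L$. A pair $(X,T)$ is *admissible* if $k\le k_0$, $P\preceq(1-1/L)I$ and $L^{-1}I\preceq I+T\preceq LI$. Its *residual* is the sum of the Frobenius errors in (2) and (3).

**Proposition 1 (Every solution is calibrated).** *Almost surely, the following holds for every sequence of admissible pairs with $p\to\infty$ and residual tending to zero. After passing to a subsequence, rotating the columns of $X$ and deleting those that tend to zero,*
$$
X^\top X\to P\succ0,\qquad U^\top X\to OP,\qquad T\to\bar O^\top S\bar O,\qquad \mathcal L\to\psi(OPO^\top),\tag{4}
$$
*where $O$ has orthonormal columns. In particular,*
$$
\|\widehat C-C\|_F^2=\|C\|_F^2-\|\widehat C\|_F^2+o(1).\tag{5}
$$

Thus the fitted core is a compression of the true core. By (5), the improvement over the zero estimate can be read from the fit itself.

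### 3.2 SPAC: Shared Projection with Asymmetric Core

Define a self-adjoint operator on $\mathbb R^{p\times k}$ by
$$
\mathcal K_T(X)=\alpha\,\tau(\widehat\Sigma\bar XB)-X\big(I+\alpha\tau(T)\big).
$$
Given a tolerance $\eta>0$, SPAC proceeds as follows.

1. For each $k\le k_0$ and each $T$ in an $\eta^2$-net of admissible cores, compute the span of the top $k_0^2$ eigenvectors of $\mathcal K_T$.
2. Take an $\eta^2$-net of the admissible $X$ in that span.
3. Among the resulting pairs with residual at most $\eta$, together with the zero fit, return the one with the largest $\mathcal L$.

The net sizes depend only on $k_0$, $L$ and $\eta$, so the running time is polynomial in $p$.

**Theorem 3 (Adaptive optimality).** *Suppose $k_0\ge m$, $Q\prec(1-1/L)I$ and $L^{-1}I\prec I+S\prec LI$. For every sequence of frames $U$, the SPAC estimate satisfies*
$$
\lim_{\eta\downarrow0}\ \limsup_{p\to\infty}\ \mathbb E\,\Big|\,\|\widehat C-C\|_F^2-R_\star\Big|=0 .
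$$

Since $F(Q)\preceq F(I)$, upper bounds on $m$, $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ suffice to choose $k_0$ and $L$. Appendices B and C prove Proposition 1 and Theorem 3.

## 4 Results for shared and dual fitting

Throughout this section the views are whitened, and $\sigma_j$ are the singular values of $M$.

### 4.1 RQ1: When is either geometry optimal?

A *shared fit* is any equivariant estimator with PSD values. A *dual fit* is any estimator that is equivariant under separate rotations of queries and documents. Dual fits include SVD truncation, singular-value shrinkage and regularized canonical correlation analysis. The term describes how the operator is learned, since two projections can represent any low-rank estimate.

Set $q(0,\alpha)=0$ and, for $\sigma>0$,
$$
q(\sigma,\alpha)=\tfrac12\Big(\alpha-\sqrt{\alpha^2-4\alpha+4\sigma^{-2}}\Big)_+ .
$$
This is positive exactly when $\alpha\sigma^2>1$.

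**Corollary 1 (Exact shared and dual risks).** *The best limiting risks of shared and dual fits are*
$$
R_s=\|M\|_F^2-\|(\operatorname{sym}N)_+\|_F^2,\qquad
R_d=\sum_j\sigma_j^2\big(1-q(\sigma_j,\alpha)^2\big),
$$
*where $(\operatorname{sym}N)_+$ is the positive part of $(N+N^\top)/2$. Moreover,*
$$
R_s=R_\star\iff M_+\text{ is symmetric PSD},\qquad R_d=R_\star\iff M_+^2=0 .
$$

The condition $M_+^2=0$ says that the recoverable query and document subspaces are orthogonal. Outside these two cases, SPAC with a small tolerance strictly beats an oracle that picks the better geometry and fits it optimally.

### 4.2 RQ2: What does query rotation cost?

**Corollary 2 (Normal operators).** *If $MM^\top=M^\top M$, then $R_\star(\alpha)=R_d(2\alpha)$.*

This covers the planar example of Sun et al., where $M$ is $\rho$ times a rotation through $\theta\in[0,\pi/2]$. The fractions of $\|M\|_F^2$ recovered by the best shared, dual and unrestricted fits are, respectively,
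$$
q(\rho,2\alpha)^2\cos^2\theta,\qquad q(\rho,\alpha)^2,\qquad q(\rho,2\alpha)^2 .
$$
The first two exhibit a shared-to-dual crossover. The third does not depend on the angle.

*Table 1: Fraction of operator energy recovered for $\rho=0.8$ and $\theta=45^\circ$, evaluated from these formulas.*

| $n/p$ | Best shared | Best dual | Optimal |
|---|---|---|---|
| 1 | 0.031 | 0 | 0.063 |
| 1.5 | 0.179 | 0 | 0.358 |
| 2 | 0.281 | 0.063 | 0.563 |
| 4 | 0.412 | 0.563 | 0.824 |

### 4.3 RQ3: How does the optimum tie the two projections?

Let $M=\sigma uv^\top$ for unit vectors $u,v\in\mathbb R^2$ with $u^\top v=c\in(-1,1)$. The threshold in Theorem 1 is $\alpha\sigma^2(1+c^2)>1$. Above it, Appendix C constructs an optimal $X$ as an approximate null vector of $\mathcal K_S$. In terms of the query and document projections $a=Xu$ and $b=Xv$,
$$
\langle X,\mathcal K_SX\rangle=\frac{\alpha\sigma}{1-\sigma^2}\Big(2a^\top\widehat\Sigma_{12}b-\sigma a^\top\widehat\Sigma_{11}a-\sigma b^\top\widehat\Sigma_{22}b\Big)-\frac{\|a\|^2+\|b\|^2}{1+c}-\frac{c\,\|a-b\|^2}{1-c^2}.
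$$
The last term is a soft tie. It vanishes for orthogonal directions and becomes a hard constraint as $c\to1$.

## 5 Discussion and future directions

Overlap between the query and document subspaces reduces estimation error even when the operator is far from symmetric. A fit can collect this gain by sharing its projection while leaving its core free.

Our results assume Gaussian pairs, an isotropic background, fixed rank and operator loss. The nets in SPAC grow exponentially in $k_0^2$, so the algorithm establishes attainability and is not a practical training method. Proposition 1 does apply to any admissible stationary point, however it is found. Whether local optimization of $\mathcal L$ finds the best one remains open, as does the effect on ranking metrics.

## 6 Conclusion

The best basis-independent estimate of a low-rank relevance operator has limiting risk $\|M\|_F^2-\|Q^{1/2}MQ^{1/2}\|_F^2$, and a shared projection with an asymmetric core attains it adaptively. For whitened views, shared and dual fitting reach this risk only when the recoverable part is PSD or square-zero, respectively.

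## Reproducibility Statement

All proofs appear in the appendix. No experiments were run.

# Appendix

## A Proof of the Recoverability Theorem

Put
$$
g(P)=P(I-P)^{-1},\qquad c=\min\{1,\lambda_{\min}(I+S)\},\qquad \Phi(P)=\tau(S\bar PS)=\sum_{a,b}S_{ab}PS_{ab}^\top .
$$
For $0\preceq P\preceq I$ we have $I+\bar P^{1/2}S\bar P^{1/2}\succeq cI$, so $\phi$ is smooth on this set. Write $F(P)=\tau(SRS)$ with $R=(I+\bar PS)^{-1}\bar P$. For $0\prec P\prec I$ and $\Lambda=g(P)$,
$$
R=(\bar P^{-1}+S)^{-1}=(\bar\Lambda^{-1}+I+S)^{-1}.\tag{6}
$$
By continuity, $R$ and $F$ are PSD and increasing in $P$ on the whole set.

**Invariance.** Let $P$ solve (1) and let $Pv=0$. Then $v^\top F(P)v=0$, so $RS\bar v=0$ and hence $PS_{ab}v=0$ for all $a,b$. The family of blocks is closed under transposition. Therefore both the kernel and the range of $P$ are invariant under it.

**Maximizers.** A maximizer $P$ exists because $\psi\to-\infty$ as $\|P\|\to1$. Optimality over the PSD cone gives $\nabla\psi\preceq0$ and $(\nabla\psi)P=0$. Thus $\nabla\psi=\alpha F(P)-g(P)$ equals its compression to $\ker P$. That compression is PSD, so $\nabla\psi=0$ and $P$ solves (1).

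For $A\succeq0$ supported on $\ker P$, invariance gives
$$
\psi(P+tA)-\psi(P)=\psi(tA)=\tfrac{t^2}2\big(\alpha\langle A,\Phi A\rangle-\|A\|_F^2\big)+O(t^3).
$$
Hence
$$
\alpha\langle A,\Phi A\rangle\le\|A\|_F^2 .\tag{7}
$$

**Maximality.** Let $P'$ be any solution of (1). Put $\Lambda'=g(P')$ and $\Lambda''=\Lambda'(I+c\Lambda')^{-1}$. By (1) and (6),
$$
\Lambda''+c(\Lambda'')^2\preceq\Lambda'\preceq\alpha\Phi(\Lambda'').
$$
Let $A$ be the compression of $\Lambda''$ to $\ker P$. Compressing the display gives $A+cA^2\preceq\alpha\Phi(A)$. Pairing with $A$ and using (7) yields $\operatorname{tr}A^3\le0$. So $A=0$, and $P'$ is supported on the range of $P$.

Work on that range, and let $a\ge1$ be minimal with $\Lambda'\preceq a\Lambda$. If $a>1$, there is $a'\in(1,a)$ such that
$$
(a^{-1}\bar\Lambda^{-1}+I+S)^{-1}\preceq a'(\bar\Lambda^{-1}+I+S)^{-1}.
$$
Equations (1) and (6) then give $\Lambda'\preceq a'\Lambda$, a contradiction. Therefore $\Lambda'\preceq\Lambda$ and $P'\preceq P$.

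Every maximizer is thus the largest solution, which proves uniqueness. The iteration map is continuous and increasing. Started at $I$, it decreases to a solution that dominates all others.

**Threshold.** The map $\Phi$ is self-adjoint and preserves the Hermitian PSD cone. Its norm, which is $\|\sum S_{ab}\otimes S_{ab}\|$, is therefore an eigenvalue with a PSD eigenvector (Evans and Høegh-Krohn, 1978). Taking the real part makes this eigenvector real. If $Q=0$, then (7) gives $\alpha\|\Phi\|\le1$. Conversely, if $\alpha\|\Phi\|\le1$, then (7) holds for every $A\succeq0$. The compression argument with $P=0$ then shows that every solution is zero. ∎

## B A Quadratic Form of the Training Sample

In Appendices B and C the core may also depend on $p$, provided it converges to $S$. Let $\Pi=I-UU^\top$.

Call symmetric matrices $(B,G)$, of sizes $2k$ and $k$, *feasible* if $G\succ0$ and $B\prec\bar G^{-1}$. For such a pair, define
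$$
\Delta=B(I-\bar GB)^{-1},\qquad \Psi(A)=\alpha\,G\,\tau(\Delta\bar A\Delta)\,G,
$$
$$
\mathcal E_{B,G}(X)=\langle G^{-1},X^\top\Pi X\rangle+\alpha\langle\Delta,\bar X^\top\Sigma\bar X\rangle-\alpha\langle B,\bar X^\top\widehat\Sigma\bar X\rangle .
$$
Call the pair *stable* if $\Psi$ has spectral radius below one on symmetric matrices.

**Lemma 1.** *Almost surely, the following hold for all feasible pairs.*

*(a) $\mathcal E_{B,G}(X)\ge-o(1)\|X\|_F^2$, uniformly in $X$.*

*(b) If the pair is stable, then for every $Z\in\mathbb R^{m\times k}$ there is a bounded sequence $X^\circ$ with $U^\top X^\circ=Z$ and $\mathcal E_{B,G}(X^\circ)\to0$.*

*(c) If $X$ is bounded and $\mathcal E_{B,G}(X)\to0$ along a subsequence, then along it*
$$
\bar X^\top\Sigma\bar X=(I-\bar GB)\,\bar X^\top\widehat\Sigma\bar X\,(I-B\bar G)+o(1),\tag{8}
$$
$$
X^\top\Pi X=\alpha\,G\,\tau\big(\Delta\bar X^\top\Sigma\bar X\Delta\big)\,G+o(1).\tag{9}
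$$

Part (a) limits how far a data-dependent projection can distort the covariance. It is related to the projection-pursuit bounds of Montanari and Zhou (2022) for a single data matrix.

Let $W_1,W_2\in\mathbb R^{n\times p}$ contain the queries and the documents as rows, and set
$$
\mathcal DX=\sqrt{\alpha/n}\,[W_1X,\;W_2X].
$$
Then $(\mathcal DX)^\top\mathcal DX=\alpha\bar X^\top\widehat\Sigma\bar X$. Almost surely, $\|\mathcal D\|$ is eventually bounded by a constant. Matrices of size $2k$ act on $\mathbb R^{n\times2k}$ by right multiplication. Since $\Delta(I-\bar GB)=B$, all row vectors $a,b$ satisfy
$$
a\Delta a^\top+b\bar G^{-1}b^\top-(a+b)B(a+b)^\top=(b-a\Delta\bar G)(\bar G^{-1}-B)(b-a\Delta\bar G)^\top\ge0.\tag{10}
$$

### B.1 Proof of (a)

We use the following theorem of Bandeira et al. (2023). Let $H=A_0+\sum g_iA_i$ be a self-adjoint $d\times d$ matrix with independent standard Gaussian $g_i$. Let $H_{\rm free}=A_0\otimes1+\sum A_i\otimes s_i$ for a free semicircular family $s_i$. Put $\varsigma^2=\|\sum A_i^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $H$. With probability at least $1-e^{-t^2}$, every eigenvalue of $H$ lies within
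$$
O\big(\sqrt{v\varsigma}\,(\log d)^{3/4}+vt\big)
$$
of the spectrum of $H_{\rm free}$, with a universal constant.

We first bound the free model, using the splitting that underlies the formula of Lehner (1999). Write $\mathcal D=\sum g_iD_i$ and $s_i=\ell_i+\ell_i^*$, where the Fock creation operators satisfy $\ell_i^*\ell_j=\delta_{ij}$. Then $\mathcal D_{\rm free}=\mathsf a+\mathsf b$, with $\mathsf a=\sum D_i\otimes\ell_i$ and $\mathsf b=\sum D_i\otimes\ell_i^*$. For any operator $K$ on $\mathbb R^{p\times k}$,
$$
\mathsf a^*\Delta\mathsf a=\mathbb E[\mathcal D^*\Delta\mathcal D],\qquad \mathsf bK\mathsf b^*=\mathbb E[\mathcal DK\mathcal D^*].
$$
The first operator represents the second term of $\mathcal E$.

Choose $K(X)=(\Pi+\sqrt p\,UU^\top)XG$. Since $\operatorname{tr}[(\Pi+\sqrt p\,UU^\top)\Sigma_{ab}]=p\,\delta_{ab}+O(\sqrt p)$, we get $\mathsf bK\mathsf b^*\preceq(1+o(1))\bar G$. Equivalently,
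$$
\mathsf b^*\bar G^{-1}\mathsf b\preceq(1+o(1))K^{-1}.
$$
Up to $o(1)$, the operator $K^{-1}$ represents the first term of $\mathcal E$. Let $\mathcal A$ represent the sum of the first two terms. Then (10) gives
$$
\mathcal D_{\rm free}^*B\mathcal D_{\rm free}\preceq\mathcal A+o(1).
$$

Suppose $B$ is invertible. Fix $\epsilon>0$ and a constant $u_0$ that eventually exceeds $\|\mathcal A-\mathcal D^*B\mathcal D\|$. For $u\in[\epsilon,u_0]$, consider
$$
H_u=\begin{pmatrix}\mathcal A+u&\mathcal D^*\\\mathcal D&B^{-1}\end{pmatrix}.
$$
The Schur complement in its free version is eventually at least $\epsilon/2$. The free version therefore has an inverse bounded uniformly in $p$ and $u$.

Each data entry appears $2k$ times in $H_u$, so $v=O(p^{-1/2})$. Also $\varsigma=O(1)$. Apply the theorem with $t=p^{1/4}$ on a sufficiently fine finite grid of $u$. By Borel–Cantelli and Lipschitz continuity in $u$, all $H_u$ are eventually invertible. Hence $\mathcal A-\mathcal D^*B\mathcal D$ has no eigenvalue below $-\epsilon$.

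This proves (a) for a countable dense set of pairs. Continuity in $(B,G)$, uniformly in $p$, gives the rest. ∎

### B.2 Proof of (b)

We use sequential Gaussian conditioning, as in Bolthausen (2014). Start with $X_0=UZ$ and $a_0=\mathcal DX_0$. Let $\Pi_j$ project orthogonally away from the columns of $U,X_1,\dots,X_j$. Let $\Pi_j'$ project away from those of $a_0,\dots,a_j$, with $\Pi'_{-1}=I$. Define
$$
b_j=a_j\Delta\bar G,\qquad X_{j+1}=\Pi_j\mathcal D^*b_j,\qquad a_{j+1}=\Pi_j'\mathcal DX_{j+1}.
$$

Given what has been revealed once $a_j$ is determined, the blocks $\Pi'_{j-1}W_i\Pi_j$, $i=1,2$, are independent standard Gaussian matrices on their subspaces. This holds for $j=0$ by the form of $\Sigma$, and the next two steps preserve it.

First reveal $(\Pi'_{j-1}-\Pi'_j)W_i\Pi_j$. These blocks consist of boundedly many Gaussian rows and determine $X_{j+1}$. The law of large numbers gives
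$$
X_{j+1}^\top X_{j+1}=\tau(b_j^\top b_j)+o(1),\qquad(\Pi'_{j-1}-\Pi'_j)\mathcal DX_{j+1}=b_j+o(1).
$$
Also $(I-\Pi'_{j-1})\mathcal DX_{j+1}=o(1)$. Indeed, its boundedly many coordinates pair previously revealed bounded vectors with fresh Gaussian vectors of covariance $O(1/p)$.

Next reveal $\Pi_j'W_i(\Pi_j-\Pi_{j+1})$. This gives
$$
a_{j+1}^\top a_{j+1}=\alpha\bar X_{j+1}^\top\Sigma\bar X_{j+1}+o(1),
$$
and the same relation holds for $a_0$. All errors vanish almost surely, by Gaussian concentration.

For $j\ge1$ it follows that $X_{j+1}^\top X_{j+1}=\Psi(X_j^\top X_j)+o(1)$. By stability, the limiting norms decay geometrically.

Let $X=\sum_{j\le J}X_j$. Then $U^\top X=Z$ and
$$
\mathcal DX=\sum_{j<J}(a_j+b_j)+a_J+o(1),
$$
where the summands have orthogonal column spaces. Substitute this into $\mathcal E$. By (10), each index $j<J$ contributes $o(1)$, leaving
$$
\mathcal E(X)=\langle\Delta-B,\,a_J^\top a_J\rangle+o(1).
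$$
Letting $J\to\infty$ slowly proves (b) for fixed parameters, and hence for a countable dense set. The bound on $\limsup\|X\|_F$ is locally uniform in the parameters. Continuity and a diagonal argument therefore give all stable pairs and all $Z$. ∎

### B.3 Proof of (c)

Pass to a further subsequence on which $X^\top\Pi X$, $\bar X^\top\Sigma\bar X$ and $\bar X^\top\widehat\Sigma\bar X$ converge. Then $\lim\mathcal E_{B',G'}(X)$ is a smooth function of the feasible pair $(B',G')$. It is nonnegative by (a) and zero at $(B,G)$, so its derivatives vanish there. Since
$$
d\Delta=(I-B\bar G)^{-1}\,dB\,(I-\bar GB)^{-1}+\Delta\,d\bar G\,\Delta,
$$
the derivative in $B$ gives (8) and the derivative in $G$ gives (9). ∎

## C Proofs of Calibration and Adaptive Optimality

For the matrices of Section 3.1, the pair $(B,G)$ is feasible and the two definitions of $\Delta$ agree. Direct multiplication gives
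$$
(I-\bar GB)(I+T)=I+\bar PT,\qquad \bar P\Delta=RT,\qquad T-\Delta=TRT=\Delta(\bar P+\bar PT\bar P)\Delta.\tag{11}
$$
Suppose $P\succ0$ solves (1) with $T$ in place of $S$, that is,
$$
PG^{-1}=\alpha\,\tau(TRT).\tag{12}
$$
For some $\epsilon>0$,
$$
\bar P+\bar PT\bar P=\bar P\bar G+\bar P(I+T)\bar P\succeq(1+\epsilon)\bar P\bar G .
$$
Equations (11) and (12) then imply
$$
(1+\epsilon)\Psi(PG)\preceq PG.\tag{13}
$$
Since $\Psi$ preserves the PSD cone and $PG\succ0$, the pair $(B,G)$ is stable.

### C.1 Proof of Proposition 1

Pass to a subsequence on which $k$ is constant and $X^\top X$, $T$ and $U^\top X$ converge. Denote the limits by $P$, $T$ and $Z$.

Multiply (2) by $X^\top$, substitute (3), and use $\bar P\Delta=RT$. In the limit this gives (12). By the invariance step of Appendix A, the range and kernel of $P$ are invariant under the blocks of $T$. The columns of $X$ in the kernel directions tend to zero. Deleting them changes the fit and $\mathcal L$ by $o(1)$ and keeps the residual $o(1)$. If no columns remain, the claims are immediate. We may therefore assume $P\succ0$, so that $(B,G)$ is stable.

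The component of the gradient of $\mathcal E=\mathcal E_{B,G}$ orthogonal to $U$ is
$$
\Pi\nabla\mathcal E(X)=2\Pi\big[X(G^{-1}+\alpha\tau(\Delta))-\alpha\tau(\widehat\Sigma\bar XB)\big],
$$
which tends to zero by (2). Take $X^\circ$ from Lemma 1(b). Since $U^\top(X^\circ-X)\to0$,
$$
o(1)=\mathcal E(X^\circ)=\mathcal E(X)+\mathcal E(X^\circ-X)+o(1).
$$
Lemma 1(a) now forces $\mathcal E(X)\to0$, so Lemma 1(c) applies.

By (8), (3) and (11),
$$
\bar P+\bar Z^\top S\bar Z=(I+\bar PT)R(I+T\bar P)=\bar P+\bar PT\bar P .
$$
By (9), (11) and (12), $P-Z^\top Z=PG$, so $Z^\top Z=P^2$. Thus $O=ZP^{-1}$ has orthonormal columns and $T=\bar O^\top S\bar O$.

To evaluate $\mathcal L$, pair (2) with $X$ and use $\bar P=R+\bar PTR$ together with (12):
$$
\alpha\langle\widehat\Sigma,\bar XB\bar X^\top\rangle\to\operatorname{tr}(PG^{-1})+\alpha\operatorname{tr}(RT)=\operatorname{tr}P+\alpha\operatorname{tr}(\bar PT).
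$$
Hence $\mathcal L\to\psi(OPO^\top)$. Finally, $\langle\widehat C,C\rangle$ and $\|\widehat C\|_F^2$ both converge to $\langle T_{12},PT_{12}P\rangle$, which gives (5). ∎

### C.2 Proof of Theorem 3

If $Q=0$, the zero fit has value $\psi(Q)$ and only the last step below is needed. Otherwise, let the columns of $O$ be an orthonormal basis of the range of $Q$, and set
$$
P=O^\top QO,\qquad T=\bar O^\top S\bar O,\qquad Z=OP.
$$
Theorem 1 gives $S\bar O=\bar OT$ and (12). Take $X^\circ$ from Lemma 1(b).

**The pair $(X^\circ,T)$ has vanishing residual.** By (9), every limit point $A$ of $X^{\circ\top}\Pi X^\circ$ solves
$$
A=\Psi(A)+\alpha\,G\,\tau\big(\Delta\bar P(I+T)\bar P\Delta\big)\,G .
$$
Stability makes the solution unique. By (11) and (12), it is $A=PG$. Thus $X^{\circ\top}X^\circ\to PG+P^2=P$, and (8) gives (3) up to $o(1)$.

The form $\mathcal E$ is bounded, nonnegative up to $o(1)$, and $o(1)$ at $X^\circ$. Its full gradient there therefore tends to zero:
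$$
\Pi X^\circ G^{-1}+\alpha X^\circ\tau(\Delta)+\alpha U\tau(S\bar Z\Delta)-\alpha\tau(\widehat\Sigma\bar X^\circ B)\to0 .
$$
Since $\alpha\tau(S\bar Z\Delta)=\alpha O\tau(TRT)=ZG^{-1}$, this is (2) up to $o(1)$. As in Appendix C.1, $\mathcal L(X^\circ,T)\to\psi(Q)$.

**The search finds a nearby pair.** Write $\Xi(G')=(G')^{-1}+\alpha\tau(\Delta(B,G'))$. By (11) and (12), $\Xi(G)=I+\alpha\tau(T)$, so $\mathcal K_TX^\circ\to0$. For $G'=G+tPG$ with small $t>0$, (13) gives
$$
\Xi(G)-\Xi(G')=t\,G^{-1}\big(PG-\Psi(PG)\big)G^{-1}+O(t^2)\succ0 .
$$
Whenever $U^\top X=0$,
$$
-\langle X,\mathcal K_TX\rangle=\mathcal E_{B,G'}(X)+\langle\Xi(G)-\Xi(G'),X^\top X\rangle .
$$
By Lemma 1(a), there is $\gamma>0$ such that $\mathcal K_T$ eventually has at most $mk\le k_0^2$ eigenvalues above $-2\gamma$.

Let $T'$ be a net point within $\eta^2$ of $T$. For small $\eta$ and large $p$, the operator $\mathcal K_{T'}$ has at most $k_0^2$ eigenvalues above $-\gamma$, and $\|\mathcal K_{T'}X^\circ\|_F=O(\eta^2)$. Hence $X^\circ$ is within $O(\eta^2)$ of the span searched. The residual and $\mathcal L$ are Lipschitz on admissible pairs. Some candidate therefore has residual $O(\eta^2)\le\eta$ and value at least $\psi(Q)-O(\eta^2)$.

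**The output is optimal.** Take any sequence of outputs with $\eta\to0$ and with $p$ large enough for each $\eta$. Proposition 1 applies, with $\psi(OPO^\top)\ge\psi(Q)$. By Theorem 1,
$$
\text{every such limit in (4) has }OPO^\top=Q.\tag{14}
$$
Up to $o(1)$, the estimate $\widehat C$ is then orthogonally similar to $N\oplus0$. By (5), almost surely
$$
\lim_{\eta\downarrow0}\limsup_{p\to\infty}\big|\|\widehat C-C\|_F^2-R_\star\big|=0 .
$$
The loss is bounded, so the same holds in expectation. ∎

## D Proof of the Optimal Risk Theorem

We adapt the area argument used by Deshpande and Montanari (2014), integrating over sample size instead of signal strength. Limits of SPAC outputs are taken as $p\to\infty$ and then $\eta\to0$.

Directions $v$ with $S\bar v=0$ affect neither $\Sigma$ nor $R_\star$. We remove them and assume $F(I)\succ0$. Write $Q_\beta$ for the maximizer at sample ratio $\beta$. By uniqueness, it is continuous in $\beta$.

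Let $U$ be uniform, put $z_i=(x_i,y_i)$, and define
$$
\iota_j=I(U;z_{j+1}\mid z_1,\dots,z_j).
$$
This is the smallest expected Kullback–Leibler divergence from $\mathcal N(0,\Sigma)$ to a predictive law based on $j$ pairs. It is nonincreasing in $j$ and at most $\phi(I)/2$. Set $h_p(\beta)=2\iota_{\lfloor\beta p\rfloor}$.

**Pointwise upper bound.** Run SPAC at ratio $\beta$ with a suitable $L$, and put $\widetilde\Sigma=I+\bar XT\bar X^\top$. Since $I-\widetilde\Sigma^{-1}=\bar X\Delta\bar X^\top$,
$$
2\,\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\widetilde\Sigma)\big)=\phi(I)-\langle\Delta,\bar X^\top\Sigma\bar X\rangle+\log\det(I+\bar PT).
$$
This quantity is bounded. By (4) and (14), it tends to
$$
h(\beta)=\phi(I)-\phi(Q_\beta).
$$
Thus $\limsup_p h_p(\beta)\le h(\beta)$.

**The area under $h$.** The function $\phi$ is increasing and $F(I)\succ0$, so $I$ is its unique maximizer on $0\preceq P\preceq I$. It follows that $Q_\beta\to I$ as $\beta\to\infty$. Equation (1) then gives $I-Q_\beta=O(1/\beta)$. By Taylor expansion and (1),
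$$
\beta h(\beta)=\beta\langle F(Q_\beta),I-Q_\beta\rangle+O(1/\beta)=\operatorname{tr}Q_\beta+O(1/\beta).
$$
The derivative of $\max\psi$ with respect to $\beta$ is $\phi(Q_\beta)$, and $\max\psi=0$ at $\beta=0$. Therefore
$$
\int_0^bh=b\,h(b)-\operatorname{tr}Q_b-\log\det(I-Q_b)=-\log\det(I-Q_b)+O(1/b).\tag{15}
$$

**The area under $h_p$.** Take $b$ large enough that $Q_b\succ0$. Let $V$ contain the top $m$ left singular vectors of the output $X$ at ratio $b$, completed arbitrarily if necessary. Put $K=U^\top V$. By (4) and (14), $KK^\top\to Q_b$.

If $U$ were independent of $V$, the matrix $K$ would have density $c_p\det(I-KK^\top)^{(p-2m-1)/2}$ on $\{\|K\|<1\}$, with $\log c_p=O(\log p)$ (Eaton, 1989, Chapter 7). Apply the Donsker–Varadhan inequality to the test function $-\frac{p-2m-1}2\log\det(I-KK^\top)$:
$$
I(U;V)\ge-\tfrac{p-2m-1}2\,\mathbb E\log\det(I-KK^\top)-O(\log p).
$$
The chain rule, data processing and Fatou's lemma give
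$$
\liminf_p\int_0^bh_p\ge-\log\det(I-Q_b).\tag{16}
$$

Dominated convergence gives $\int_0^b(h_p-h)_+\to0$. Together with (15) and (16), this yields
$$
\limsup_p\int_0^b|h_p-h|=O(1/b).
$$
Letting $b\to\infty$ shows that $h_p\to h$ in $L^1$ on every bounded interval. The functions $h_p$ are monotone and $h$ is continuous, so $2\iota_n\to h(\alpha)$.

**From prediction to operator risk.** Let $\pi$ be the posterior predictive law. Its second moment is $\Sigma^{\rm post}=\mathbb E[\Sigma\mid z_1,\dots,z_n]$. We have shown that
$$
\mathbb E\,\mathrm{KL}\big(\pi\,\|\,\mathcal N(0,\widetilde\Sigma)\big)=\mathbb E\,\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\widetilde\Sigma)\big)-\iota_n\to0 .
$$
Condition on the data and apply Donsker–Varadhan to $t\,z^\top Az$, where $A$ is symmetric, $\|A\|_F=1$ and $0<t\le1/(4L)$. Under $\mathcal N(0,\widetilde\Sigma)$, the centered log moment generating function is $O(t^2)$, uniformly in $p$. Optimizing over $A$ gives
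$$
\|\Sigma^{\rm post}-\widetilde\Sigma\|_F\le t^{-1}\,\mathrm{KL}\big(\pi\,\|\,\mathcal N(0,\widetilde\Sigma)\big)+O(t).
$$
The left side is bounded and $t$ can be taken arbitrarily small. The posterior mean $C^{\rm post}$ of $C$ therefore satisfies
$$
\mathbb E\|C^{\rm post}-\widehat C\|_F^2\to0.\tag{17}
$$
By Theorem 3, the Bayes risk converges to $R_\star$. An equivariant estimator has the same risk for every $U$, so that risk is at least the Bayes risk. ∎

## E Proofs of the Shared–Dual Comparisons

### E.1 Proof of Corollary 1

**Shared fits.** Under the uniform prior, any estimator $\check C$ has risk
$$
\mathbb E\|C^{\rm post}-C\|_F^2+\mathbb E\|\check C-C^{\rm post}\|_F^2 .
$$
Among PSD estimators, this is minimized by projecting $C^{\rm post}$ onto the PSD cone, which is an equivariant rule. By (14) and (17), the squared distance to the cone tends in mean to $\|N\|_F^2-\|(\operatorname{sym}N)_+\|_F^2$. This gives $R_s$. The distance vanishes exactly when $N$, or equivalently $M_+$, is symmetric PSD.

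**Dual fits.** Rotate the documents so that their copy of $U$ becomes orthogonal to $U$. This replaces $M$ by
$$
\widetilde M=\begin{pmatrix}0&M\\0&0\end{pmatrix}
$$
and leaves the risk of a dual fit unchanged. Theorem 2 gives the lower bound $R_\star(\widetilde M)$.

For attainment, rotate the two views by independent uniform orthogonal matrices, run SPAC with $k_0\ge2m$, and rotate back. The resulting core converges almost surely to that of $\widetilde M$, so Theorem 3 applies. Averaging over the rotations gives a dual fit with no larger risk.

To evaluate the bound, define the following maps, extended by continuity to singular arguments:
$$
F_1(P_1,P_2)=M(P_2^{-1}-M^\top P_1M)^{-1}M^\top,\qquad F_2(P_1,P_2)=M^\top(P_1^{-1}-MP_2M^\top)^{-1}M .
$$
Both are PSD and increasing in each argument. Block inversion in (6) gives $F(P)=F_1(P,P)+F_2(P,P)$.

For $\widetilde M$, the iteration of Theorem 1 stays block diagonal. Its limit $\operatorname{diag}(Q_1,Q_2)$ satisfies $g(Q_i)=\alpha F_i(Q_1,Q_2)$. In the singular bases of $M$, the iteration is diagonal and this equation becomes
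$$
\frac q{1-q}=\frac{\alpha\sigma^2q}{1-\sigma^2q^2}.\tag{18}
$$
The largest root in $[0,1)$ is $q(\sigma,\alpha)$, which gives $R_d$.

**Equality.** Comparing the two iterations from $I$ shows $Q\succeq Q_1$ and $Q\succeq Q_2$. We may thus work on the range of $Q$, where $M=M_+$ and $Q\succ0$. There,
$$
R_d-R_\star=\operatorname{tr}\big((Q-Q_1)MQM^\top\big)+\operatorname{tr}\big(Q_1M(Q-Q_2)M^\top\big),
$$
and both terms are nonnegative.

If the sum vanishes, then $(Q-Q_1)M=0$. The range of $M$ is invariant under $Q_1$, so $g(Q)$ and $g(Q_1)$ agree on it. For $v$ in that range,
$$
0=v^\top\big(g(Q)-g(Q_1)\big)v\ge\alpha\,v^\top F_2(Q,Q)v,
$$
which forces $Mv=0$. Hence $M_+^2=0$.

Conversely, a square-zero matrix is orthogonally similar to a direct sum of zeros and blocks $\left(\begin{smallmatrix}0&\sigma\\0&0\end{smallmatrix}\right)$. On each block the iteration for $Q$ reduces to that for (18), so $R_d=R_\star$. ∎

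### E.2 Proof of Corollary 2

If $M$ is normal, every iterate is a function of $MM^\top=M^\top M$ and commutes with $M$. Then $F_1=F_2$ along the iteration, which reduces to the scalar iteration for (18) with $2\alpha$ in place of $\alpha$. Thus $N=QM$ has singular values $\sigma_j\,q(\sigma_j,2\alpha)$, and $R_\star(\alpha)=R_d(2\alpha)$. ∎
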